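# Online Boosting of Binary Learners for Multi-label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online boosting for multi-label ranking when each weak learner is a binary classifier that compares two fixed labels. We show that weighted majority votes cannot boost such learners: the rank loss can stay above a constant however many learners are used. We then determine, up to absolute constants, what an unrestricted booster can do. With $k$ labels and edge $\gamma$, the number of learners needed for rank loss $\epsilon$ is

$$\Theta\Big(k\min\Big\{k,\frac1\epsilon\ln\frac1\epsilon\Big\}+\frac{k^2}{\gamma^2}\ln\Big(1+\frac1{k\epsilon}\Big)\Big).$$

Thus linearly many learners suffice for any fixed accuracy, but the loss decays only polynomially until the number of learners is quadratic in $k$. Our algorithms also attain the optimal sample complexity.

## 1. INTRODUCTION

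In *multi-label ranking* (MLR), a learner orders $k$ labels so that the relevant ones come first. Jung and Tewari (2018) developed online boosting for this problem. Their algorithm OnlineBMR reaches rank loss $\epsilon$ with $O(\gamma^{-2}\ln\frac1\epsilon)$ single-label learners of edge $\gamma$, which is optimal for fixed $k$. They emphasize that weak predictions may have any format. In particular, they suggest that *binary* learners can be boosted directly, without a one-vs-all or one-vs-one conversion. However, their edges are measured with cost vectors over all $k$ labels, as are those in the follow-up work of Raman et al. (2019). We ask how far their results extend when a binary learner is only assumed to have an edge on its own binary problem.

We take that problem to be the standard one in pairwise multi-label learning (Fürnkranz et al., 2008): given two labels of which exactly one is relevant, say which. Nothing is promised when both labels are relevant or both are irrelevant. The booster cannot tell these cases apart before it predicts, and the meaningless predictions may far outnumber the meaningful ones.

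To our knowledge, the best bound available from earlier work is $O(k^2\gamma^{-2}\ln\frac1\epsilon)$ learners. It comes from boosting every pair separately (Beygelzimer et al., 2015) and applying a reduction from ranking to classification (Balcan et al., 2008; Ailon and Mohri, 2008). The latter reduction evaluates few pairs, but it selects them adaptively, so all pairs must be trained.

Sparse non-adaptive comparisons are understood in *noisy sorting* (Braverman et al., 2016; Mao et al., 2018), where order $k/(\epsilon\gamma^2)$ comparisons give normalized error $\epsilon$. There, every comparison favors one hidden total order, and the pairs are drawn independently of that order. Neither assumption holds here. In addition, the rank loss can depend entirely on the position of a single label.

After introducing the setting, we show that weighted votes fail (Section 3.1). We then give a booster that uses all pairs (Section 3.2) and one that uses few pairs (Section 3.3). The better of the two needs $O(N^*)$ learners, where

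$$N^*:=k\min\Big\{k,\frac1\epsilon\ln\frac1\epsilon\Big\}+\frac{k^2}{\gamma^2}\ln\Big(1+\frac1{k\epsilon}\Big).\tag{1}$$

Section 3.4 shows that no booster can improve this number, or the sample complexity, by more than a constant factor. Our results concern these two resources, and we make no claim of polynomial running time.

## 2. PRELIMINARIES

Throughout, $k\ge2$, $\gamma\in(0,\frac14]$ and $\epsilon\in(0,\frac1{100}]$. All constants hidden in $O(\cdot)$ are absolute.

At time $t$, an adversary chooses an instance $\mathbf x_t$ and a relevant set $Y_t\subset[k]$ other than $\emptyset$ and $[k]$. The booster predicts a score vector and then sees $Y_t$. A pair $(l,r)\in Y_t\times Y_t^c$ is *charged* $1$ if $r$ scores above $l$, and $\frac12$ if they tie. The *rank loss* $L_t$ is the average charge over these pairs. We drop $t$ when discussing a single round.

A *ranking* is a bijection $\pi$ from labels to positions, with position $1$ at the top. We write

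$$F(\pi):=\{(l,r)\in Y\times Y^c:\pi(r)<\pi(l)\},\qquad m:=\min\{|Y|,|Y^c|\}.$$

The rank loss of $\pi$ is $|F(\pi)|/(m(k-m))\le 2|F(\pi)|/(mk)$.

### 2.1. Binary Weak Learners and Importance Weights

Before training, the booster assigns a pair of distinct labels $(u_i,v_i)$ to each of $N$ weak learners. Pairs may repeat, and the adversary knows the assignment. Learner $i$ outputs $h^i\in[-1,1]$. In the encoding of Jung and Tewari, this is the distribution

$$\mathbf h^i=\tfrac{1+h^i}{2}\mathbf e_{u_i}+\tfrac{1-h^i}{2}\mathbf e_{v_i}.$$

The pair is *split* if exactly one of its labels is relevant. The learner's *margin* is then $z^i=h^i$ if $u_i\in Y$, and $z^i=-h^i$ if $v_i\in Y$.

After the round, the booster passes an importance weight $w^i\in[0,1]$ to each learner. The weight is zero if the pair is not split. It may depend on the past, on $Y$, and on the other learners' predictions, but not on $h^i$. The algorithms of Jung and Tewari also obey this last restriction. Without it, a booster could put weight only on a learner's mistakes.

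**Definition 1 (PairWLC).** A learner and an adversary satisfy PairWLC$(\delta,\gamma,S)$ if for any $T$, with probability at least $1-\delta$,

$$\sum_{t=1}^T w_t(\gamma-z_t)\le S.$$

This is the condition OnlineWLC of Jung and Tewari for two labels, with the excess loss $S$ rescaled by $2$. As in their lower bound, our lower bounds use uninformative instances and weak predictions whose law depends on $Y_t$.

For $\Delta\subset Y\times Y^c$, let $n(\Delta)$ be the number of learners whose pair lies in $\Delta$ in either order, and let $z(\Delta)$ be the sum of their margins. Their *deficit* is

$$\xi(\Delta):=\tfrac\gamma2\, n(\Delta)-z(\Delta).$$

### 2.2. General Online Boosting Schema

Both of our algorithms are specified by two ingredients. The first is a family of distributions $P_h$ on a finite set, indexed by $h\in[-1,1]^N$. The second is a *blame* $g_i(\omega,Y)\in[0,1]$ for each learner, which vanishes if its pair is not split. Let $h^{-i}$ denote $h$ with its $i$-th entry set to zero.

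> **Algorithm 1: Online Boosting Schema.** In each round:
> 1. Gather the weak predictions $h=(h^1,\dots,h^N)$.
> 2. Draw $\omega\sim P_h$ and predict a ranking determined by $\omega$.
> 3. Receive $Y$ and pass the weight $w^i=\mathbb E_{\omega'\sim P_{h^{-i}}}\,g_i(\omega',Y)$ to learner $i$.

We call the family *stable* if $e^{-\gamma/3}\le P_h(\omega)/P_{h^{-i}}(\omega)\le e^{\gamma/3}$ for all $h,i,\omega$. When analyzing the algorithms, $\mathbb E$ averages only over the current draw of $\omega$, and $\bar L_t:=\mathbb E L_t$. The first lemma is a version of the principle that stability implies generalization (Bousquet and Elisseeff, 2002).

**Lemma 2 (Stability).** *If the family is stable and the inequality of Definition 1 holds for learner $i$, then*

$$\sum_{t=1}^T\mathbb E[g_i(\omega_t,Y_t)]\big(\tfrac\gamma2-z^i_t\big)\le S.$$

*Proof.* Stability gives $|\mathbb Eg_i-w^i|\le(e^{\gamma/3}-1)w^i$. Also $|\frac\gamma2-z^i|\le\frac98$ and $\frac98(e^{\gamma/3}-1)\le\frac\gamma2$. Hence $\mathbb E[g_i](\frac\gamma2-z^i)\le w^i(\gamma-z^i)$. Now sum over $t$. ∎

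**Mirror Symmetry.** Replacing $Y$ by $Y^c$, $h$ by $-h$, and each ranking by its reverse preserves margins and losses. Every step of our prediction rules commutes with this operation. We therefore define blames and prove single-round bounds for $|Y|=m\le k/2$. For larger $Y$, the blames are defined through the mirror image.

**Promotions.** Let $f_l$ be the number of irrelevant labels that $\pi$ places above $l\in Y$. Let $\varphi$ be a nondecreasing map on the nonnegative integers with $\varphi(f)\le f$. Define $\pi^\varphi$ as the ranking that keeps the orders of $\pi$ inside $Y$ and inside $Y^c$, and places $\varphi(f_l)$ irrelevant labels above each $l$. The two rankings disagree exactly on

$$\Delta:=F(\pi)\setminus F(\pi^\varphi).$$

Consequently, the *agreement* $H(\pi):=\sum_i h^i\,\mathbb 1(\pi(u_i)<\pi(v_i))$ satisfies

$$H(\pi^\varphi)-H(\pi)=z(\Delta).\tag{2}$$

The predictions on pairs that are not split cancel in this difference.

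**Lemma 3 (Promotion).** *Let $\pi\sim P$, where $P$ is positive on all rankings. Suppose a function $\psi$ satisfies $\sum_{f:\varphi(f)=j}e^{-\psi(f)}\le M$ for every $j$. Then*

$$\mathbb E\ln\frac{P(\pi^\varphi)}{P(\pi)}\le m\ln M+\mathbb E\sum_{l\in Y}\psi(f_l).$$

*Proof.* The ranking $\pi$ is determined by $\pi^\varphi$ and $(f_l)_{l\in Y}$. Therefore

$$\mathbb E\Big[\frac{P(\pi^\varphi)}{P(\pi)}\prod_l e^{-\psi(f_l)}\Big]=\sum_\sigma P(\sigma)\sum_{\pi:\pi^\varphi=\sigma}\prod_l e^{-\psi(f_l)}\le M^m.$$

Take logarithms and apply Jensen's inequality. ∎

## 3. ALGORITHMS AND LOWER BOUNDS

### 3.1. Weighted Votes

A *voting booster* predicts $\sum_i\alpha^i_t\mathbf h^i_t$, where the real coefficients $\alpha^i_t$ are chosen, possibly at random, without seeing the current predictions. OnlineBMR and its adaptive counterpart Ada.OLMR are both of this form.

**Theorem 4 (Voting, Rank Loss Lower Bound).** *Let $k\ge3$ and $\gamma\le\frac1{12}$. For any $N$ and any assignment of pairs, there are an adversary and learners satisfying PairWLC$(0,\gamma,0)$ against which every voting booster has expected rank loss at least $\frac1{12}$ in every round.*

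*Proof.* In each round, draw a single relevant label uniformly, and draw independent uniform signs $\chi_1,\dots,\chi_k$. A learner with a split pair has margin exactly $\gamma$. Any other learner outputs $(\chi_{u_i}-\chi_{v_i})/2$. Definition 1 then holds with equality.

Condition on the coefficients, and let $W_{uv}$ be their sum over the learners assigned to $\{u,v\}$. Fix a pair $\{l,r\}$. Below, $v$ ranges over the other $k-2$ labels. Put $W_l=\sum_vW_{lv}$ and $W_r=\sum_vW_{rv}$. When $Y=\{l\}$, the score of $r$ minus the score of $l$ equals $(X_r-\tau_r)/2$, where

$$X_r=\tfrac12\Big(W_r\chi_r-\sum_vW_{rv}\chi_v\Big),\qquad \tau_r=(1+\gamma)W_l-W_r+2\gamma W_{lr}.$$

Define $X_l$ and $\tau_l$ symmetrically for $Y=\{r\}$. Then $\tau_l+\tau_r=\gamma(W_l+W_r+4W_{lr})$.

Let $\mu$ be the largest of the numbers $|W_l|,|W_r|,|W_{lv}|,|W_{rv}|$. Two pairs with $|W_{lr}|>\mu$ cannot share a label. Hence at most $\lfloor k/2\rfloor\le\frac13\binom k2$ pairs have this property.

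For any other pair, we claim that its expected charges under $Y=\{l\}$ and $Y=\{r\}$ add up to at least $\frac14$. If $\tau_l\le0$ or $\tau_r\le0$, one charge is at least $\frac12$, because $X_l$ and $X_r$ are symmetric. Otherwise both thresholds are less than $6\gamma\mu\le\mu/2$. One of $X_l,X_r$ has a coefficient of absolute value $\mu/2$, so it is at least $\mu/2$ with probability at least $\frac14$. This proves the claim.

The expected loss is therefore at least $\frac1{k(k-1)}\cdot\frac23\binom k2\cdot\frac14=\frac1{12}$. ∎

### 3.2. Dense Algorithm

Our first algorithm replaces the vote by a random ranking that tends to agree with the learners. Such distributions go back to Mallows (1957), and their stability is that of the exponential mechanism (McSherry and Talwar, 2007). From now on, $\eta:=\gamma/9$.

**Algorithm Details.** Dense.OPR (Online Pairwise Ranking) assigns $q$ learners to every pair. It predicts a ranking $\omega=\pi$ drawn with probability proportional to $e^{\eta H(\pi)}$. Setting one prediction to zero changes these probabilities by a factor within $e^{\pm\eta}$, so the family is stable. We take $\varphi(f)=\lfloor f/2\rfloor$. The blame $g_i$ is $1/m$ if the pair of learner $i$ lies in $\Delta$, and zero otherwise.

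**Theorem 5 (Dense.OPR, Rank Loss Bound).** *Suppose all learners satisfy PairWLC$(\delta,\gamma,S)$, and let $\theta=\gamma^2q/36$. For any $T$, with probability at least $1-N\delta$,*

$$\sum_{t=1}^T\bar L_t\le\frac{4T}{k\theta e^\theta}+\frac{8kS}{\gamma}.$$

*Proof.* Apply Lemma 3 with $\psi(f)=\theta\lceil f/2\rceil$ and $M=1+e^{-\theta}$. Since $|\Delta|=\sum_l\lceil f_l/2\rceil$, identity (2) gives

$$\eta\,\mathbb Ez(\Delta)\le me^{-\theta}+\theta\,\mathbb E|\Delta|.$$

As $n(\Delta)=q|\Delta|$, we have $\eta z(\Delta)=2\theta|\Delta|-\eta\xi(\Delta)$. Thus $\theta\,\mathbb E|\Delta|\le me^{-\theta}+\eta\,\mathbb E\xi(\Delta)$. Using $|F(\pi)|\le2|\Delta|$, we obtain

$$\bar L\le\frac{4\,\mathbb E|\Delta|}{mk}\le\frac4{k\theta e^\theta}+\frac{16}{\gamma qk}\cdot\frac{\mathbb E\xi(\Delta)}m.$$

Finally, $\xi(\Delta)/m=\sum_ig_i(\frac\gamma2-z^i)$. By Lemma 2 and a union bound, the expectations of this quantity sum over $t$ to at most $NS\le qk^2S/2$. ∎

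### 3.3. Sparse Algorithm

When most pairs have no learner, a random ranking can agree with the learners and still have a large loss. For example, a label whose opponents are all near the bottom is free to land almost anywhere. We handle this with a repair step. We also proceed in stages, each using fresh comparisons to refine the previous ranking, as Mao et al. (2018) do for noisy sorting.

**Comparison Graphs.** Consider a $2d$-regular multigraph on $[k]$. Let $n(u,v)$ count the edges between $u$ and $v$, with loops counted twice. Put $a(u,v):=\frac k{2d}n(u,v)$, so that $\sum_va(u,v)=k$. Extend $n$ and $a$ additively to sets of ordered pairs. We place one learner on every edge that is not a loop, so this agrees with the earlier meaning of $n(\Delta)$.

A set $F\subset A\times B$ is a *staircase* if its rows $\{v:(u,v)\in F\}$ are totally ordered by inclusion. Rectangles are staircases. The next lemma is proved in Appendix A.

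**Lemma 6 (Comparison Graphs).** *For integers $1\le s\le k$ and $d\ge100\frac ks\ln\frac{ek}s$, there is a $2d$-regular multigraph with the following properties for all $A,B\subset[k]$.*

*Every staircase $F\subset A\times B$ satisfies*

$$|F|\le2a(F)+2s(|A|+|B|).\tag{3}$$

*Whenever $|A|\le|B|\le\tau\le k$ and $\tau>0$,*

$$a(A\times B)\le8|A|\tau+\frac{4k}d|B|\ln\frac{ek}\tau.\tag{4}$$

Taking $\tau=\max\{|B|,s\}$ in (4) shows that

$$a(A\times B)\le8|A||B|+9s|B|\qquad\text{if }|A|\le|B|.\tag{5}$$

**Algorithm Details.** A stage has a *width* $s\le k/128$, a graph from Lemma 6, and its own learners. The quantities $H,n,z,\xi$ refer to these learners only. Let $K(\pi,\rho)$ be the number of label pairs that $\pi$ and $\rho$ order differently.

> **Algorithm 2: One Stage of Sparse.OPR.** The input is a ranking $\rho$.
> 1. Draw $\pi$ with probability proportional to $\exp(\eta H(\pi)-K(\pi,\rho)/s)$.
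> 2. For each label $u$, let $V_u=\sum_{i:u_i=u}h^i-\sum_{i:v_i=u}h^i$. Toss an independent coin that shows *down* with probability $1/(1+e^{\eta V_u})$ and *up* otherwise.
> 3. Compute
> $$b_u=2s+\sum_{v:\,2s<\pi(v)\le\pi(u)}a(u,v),\qquad b'_u=2s+\sum_{v:\,\pi(u)\le\pi(v)\le k-2s}a(u,v).$$
> 4. Call $u$ *ambiguous* if $b_u+b'_u<k/2$. An ambiguous label takes the direction shown by its coin. Any other label has direction up if $b_u\le b'_u$, and down otherwise.
> 5. Set $p_u=\min\{\pi(u),16b_u\}$ if the direction is up, and $p_u=\max\{\pi(u),k+1-16b'_u\}$ if it is down.
> 6. Output the ranking $\rho'$ that sorts the labels by increasing $p_u$, breaking ties by $\pi$.

The numbers $b_u$ and $b'_u$ estimate the distances of $u$ from the top and the bottom, using its opponents alone. The mirror image exchanges up and down. A tie $b_u=b'_u$ at an unambiguous label does not break this symmetry, since both directions then give $p_u=\pi(u)$.

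To define the blames, take $\varphi(f)=\lfloor s(1-e^{-f/s})\rfloor$, which is at most $\min\{f,s\}$. Let $\Delta=F(\pi)\setminus F(\pi^\varphi)$. If $m\le\gamma k/64$, let $D$ be the set of relevant labels whose coin shows down. Otherwise let $D=\emptyset$. Put $\Gamma=D\times Y^c$ and

$$g_i=\frac{\mathbb 1(\text{the pair of }i\text{ is in }\Delta)+\mathbb 1(\text{the pair of }i\text{ is in }\Gamma)}{2m}.$$

The repair step has the following deterministic guarantee, proved in Appendix B.

**Lemma 7 (Repair).** *There is an absolute constant $C_1\ge1$ such that, if $d\ge1/\gamma$, then for every $\pi$ and every outcome of the coins,*

$$|F(\rho')|\le C_1\big(a(\Delta)+\tfrac k2|D|+sm\big).$$

Sparse.OPR has an integer parameter $1\le s_*\le k/128$. Let $J$ be the largest integer with $2^{J-1}s_*\le k/128$. Stage $j\in[J]$ has parameters

$$s_j=2^{J-j}s_*,\qquad d_j=\Big\lceil\frac k{s_j}\Big(100\ln\frac{ek}{s_j}+\frac{72C_1}{\gamma^2}\Big)\Big\rceil.\tag{6}$$

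In each round, we start from a fixed ranking $\rho_0$, let stage $j$ turn $\rho_{j-1}$ into $\rho_j$, and predict $\rho_J$.

The object $\omega$ consists of the sampled rankings and coins of all stages. A prediction $h^i$ enters the conditional laws of one ranking and two coins. Setting it to zero changes each by a factor within $e^{\pm\eta}$. Since $3\eta=\gamma/3$, the family is stable.

**Theorem 8 (Sparse.OPR, Rank Loss Bound).** *Sparse.OPR uses $N=O\big(\frac{k^2}{s_*}(\frac1{\gamma^2}+\ln\frac{ek}{s_*})\big)$ learners. If they satisfy PairWLC$(\delta,\gamma,S)$, then for any $T$, with probability at least $1-N\delta$,*

$$\sum_{t=1}^T\bar L_t\le O\Big(\frac{s_*}k\Big)T+O\Big(\frac{kS}\gamma\Big).$$

*Proof.* Stage $j$ has at most $kd_j$ learners, and summing over the geometric sequence of widths gives the bound on $N$. Now fix a round and a stage, and condition on the input $\rho$. We bound the first two terms in Lemma 7.

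Since $\pi$ and $\pi^\varphi$ disagree exactly on $\Delta$, and $|F(\pi^\varphi)|\le sm$,

$$K(\pi,\rho)-K(\pi^\varphi,\rho)=|\Delta|-2|\Delta\cap F(\rho)|\ge|F(\pi)|-sm-2|F(\rho)|.$$

Each fiber of $\varphi$ is an interval of integers on which $e^{-f/s}$ varies by at most $1/s$. Comparing with an integral, the sum of $e^{-f/s}$ over a fiber is at most $1+s\cdot\frac1s=2$. So Lemma 3 applies with $\psi(f)=f/s$ and $M=2$. The term $\mathbb E|F(\pi)|/s$ appears on both sides and cancels, leaving

$$\eta\,\mathbb Ez(\Delta)\le2m+2|F(\rho)|/s.$$

Because $a(\Delta)=\frac k{\gamma d}(\xi(\Delta)+z(\Delta))$, the choice (6) yields

$$\mathbb Ea(\Delta)\le\frac k{\gamma d}\mathbb E\xi(\Delta)+\frac{sm+|F(\rho)|}{4C_1}.\tag{7}$$

Next we claim that

$$\frac k2\,\mathbb E|D|\le\frac k{\gamma d}\mathbb E\xi(\Gamma)+O(sm).\tag{8}$$

This is trivial unless $m\le\gamma k/64$. In that case, use the relations

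$$n(\Gamma)=2d|D|-n(D\times Y),\qquad z(\Gamma)\le\sum_{l\in D}V_l+n(D\times Y).$$

They imply

$$\gamma d|D|\le\xi(\Gamma)+\sum_{l\in D}V_l+2n(D\times Y).$$

By (4) with $\tau=\gamma k/64$, the last term is at most $\frac12\gamma d|D|+16m\ln\frac{64e}\gamma$. Moreover,

$$\mathbb E\sum_{l\in D}V_l=\sum_{l\in Y}\frac{V_l}{1+e^{\eta V_l}}\le\frac m\eta.$$

Hence $\frac12\gamma d\,\mathbb E|D|\le\mathbb E\xi(\Gamma)+O(m/\gamma)$. This gives (8), since $k/(\gamma^2d)\le s$.

Lemma 7, (7) and (8) show that

$$\mathbb E|F(\rho')|\le\tfrac14|F(\rho)|+O(sm)+\frac{C_1k}{\gamma d}\,\mathbb E[\xi(\Delta)+\xi(\Gamma)].$$

Here $\xi(\Delta)+\xi(\Gamma)=2m\sum_ig_i(\frac\gamma2-z^i)$, where the sum runs over at most $kd$ learners. Average over $\rho$, divide by $mk$, sum over $t$, and apply Lemma 2. With $\Lambda_j:=\sum_t\mathbb E|F(\rho_j)|/(m_tk)$, we get

$$\Lambda_j\le\tfrac14\Lambda_{j-1}+O(s_j/k)\,T+2C_1kS/\gamma.$$

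We have $\Lambda_0\le T$ and $4^{-J}\le2^{-J}<128s_*/k$. Unrolling the recursion gives $\Lambda_J\le O(s_*/k)T+O(kS/\gamma)$. Finally, $\sum_t\bar L_t\le2\Lambda_J$. ∎

Choosing between the two algorithms gives our main upper bound.

**Corollary 9 (Optimal Rank Loss Bound).** *There is a booster with $N=O(N^*)$ learners such that, under PairWLC$(\delta,\gamma,S)$, for any $T$ and with probability at least $1-(N+1)\delta$,*

$$\sum_{t=1}^TL_t\le\epsilon T+O\Big(\frac{kS}\gamma\Big)+\ln\frac1\delta.$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(L_t-2\bar L_t)$ is a supermartingale. So $\sum_tL_t\le2\sum_t\bar L_t+\ln\frac1\delta$ with probability at least $1-\delta$. It remains to make the first term of Theorem 5 or Theorem 8 at most $\epsilon T/2$. Let $C$ be a large absolute constant.

If $k\ge\frac C\epsilon\ln\frac1\epsilon$, use Sparse.OPR with $s_*=\lfloor\epsilon k/C\rfloor$. It has $O(\frac k\epsilon(\gamma^{-2}+\ln\frac1\epsilon))$ learners. This is $O(N^*)$, because $\ln(1+\frac1{k\epsilon})\ge\frac1{2k\epsilon}$ in this range.

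Otherwise, use Dense.OPR with $q=\lceil36\gamma^{-2}\ln(1+\frac8{k\epsilon})\rceil$. Then $\theta e^\theta\ge e^\theta-1\ge\frac8{k\epsilon}$. The first term of (1) is now $\Omega(k^2)$, so $N\le qk^2=O(N^*)$. ∎

**Remark.** The booster does not need to know $S$ or $\delta$. For $S\ge\frac1\gamma\ln\frac1\delta$, its average loss is at most $2\epsilon$ after $O(\frac{kS}{\epsilon\gamma})$ examples.

### 3.4. Matching Lower Bounds

The next theorem applies to every booster, whatever its aggregation rule or running time.

**Theorem 10 (Optimality).** *Fix a booster with $N$ learners, and let $\delta\in(0,1)$.*

*(a) If $N\le N^*/2048$ and $S\ge\frac1\gamma\ln\frac1\delta$, there are an adversary and learners satisfying PairWLC$(\delta,\gamma,S)$ for which the expected rank loss exceeds $\epsilon$ in every round.*

*(b) For any $N$ and any $S\ge2\gamma$, there are an adversary and learners satisfying PairWLC$(0,\gamma,S)$ for which the expected cumulative loss is at least $\frac14\min\{T,k\lfloor S/(2\gamma)\rfloor\}$. Hence average loss $\epsilon$ requires $\Omega(\frac{kS}{\epsilon\gamma})$ examples.*

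*Proof.* Under the assumption of (a), $N$ is at most $\frac1{1024}$ times one of the two terms in (1). We treat the terms separately. In both constructions, the rounds are independent.

*The first term.* Suppose $N\le\frac k{128}\min\{k,\frac1\epsilon\ln\frac1\epsilon\}$, and let $s=\lfloor2\epsilon k\rfloor+1$. We find disjoint sets $A,B$ of $s$ labels each with no learner between them. The counting is that of Kővári et al. (1954).

If $s=1$, it suffices that $N<\binom k2$. Otherwise $s\le4\epsilon k$ and $k\ge50$. Let $\bar d=2N/k$. At least $k/2$ labels have at most $2\bar d$ opponents. A uniformly random set $A$ of size $s$ avoids such a label and all its opponents with probability at least

$$\Big(1-\frac{2(2\bar d+1)}k\Big)^s\ge e^{-16\epsilon(2\bar d+1)}\ge\sqrt\epsilon\,e^{-16\epsilon}\ge8\epsilon.$$

So for some $A$, at least $4\epsilon k\ge s$ labels lie outside $A$ and have no opponent in it. Choose $B$ among them.

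Let $Y$ be $A$ or $B$ with equal probability. A learner with exactly one label in $A\cup B$ votes for that label, and any other learner votes for $u_i$. Every learner with a split pair is correct, so PairWLC holds. Yet the predictions do not depend on $Y$. Each pair in $A\times B$ thus has expected charge $\frac12$, and the expected loss is at least $\frac s{2(k-s)}>\epsilon$.

*The second term.* Here we use the noisy sorting model, with an indistinguishability argument like those of Braverman et al. (2016). Draw a uniform ranking $\sigma$, and let $Y$ consist of its top label. Each learner independently votes for the label that $\sigma$ prefers with probability $\frac12+\gamma$, and for the other label otherwise.

For a split pair, the margin has mean $2\gamma$ given everything on which its weight depends. By Hoeffding's lemma, the conditional mean of $e^{\gamma w(\gamma-z)}$ is at most $e^{-\gamma^2w+\gamma^2w^2/2}\le1$. Markov's inequality then gives PairWLC$(\delta,\gamma,S)$.

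Fix $j\in[k-1]$, and let $\sigma'$ exchange the labels at positions $1$ and $j+1$. This reverses $2j-1$ pairs. Each learner on a reversed pair contributes $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$ to the divergence $\mathrm{KL}$ between the laws of $h$ under $\sigma$ and $\sigma'$. Averaged over $\sigma$, this divergence is at most

$$16\gamma^2(2j-1)N\Big/\binom k2\le\lambda j,\qquad\text{where }\lambda:=128\gamma^2N/k^2.$$

The expected charges on the two exchanged labels under $\sigma$ and $\sigma'$ add up to at least one minus the total variation distance. This is at least $\frac12e^{-\mathrm{KL}}$ by the inequality of Bretagnolle and Huber (1979). Since $\sigma'$ is also uniform, Jensen's inequality bounds the expected loss from below by

$$\frac1{4(k-1)}\sum_{j=1}^{k-1}e^{-\lambda j}.$$

If $\lambda(k-1)\le1$, this is at least $\frac1{4e}>\epsilon$. Otherwise it exceeds $\frac1{8k(e^\lambda-1)}$. When $N\le\frac{k^2}{1024\gamma^2}\ln(1+\frac1{k\epsilon})$, we have

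$$e^\lambda\le\Big(1+\frac1{k\epsilon}\Big)^{1/8}\le1+\frac1{8k\epsilon},$$

so the loss again exceeds $\epsilon$. This proves (a).

*Sample complexity.* Divide the first $k\lfloor S/(2\gamma)\rfloor$ rounds into blocks of length $k$. In each block, $Y_t$ runs through all singletons in a fresh random order, and every learner outputs $0$. Afterwards, every learner with a split pair is correct. Each pair is split twice per block, so PairWLC$(0,\gamma,S)$ holds.

When $j$ labels remain in a block, the relevant label is uniform among them, and the expected loss is at least $\frac{j-1}{2(k-1)}$. These numbers decrease along the block and have mean $\frac14$. Every initial segment therefore has mean at least $\frac14$, which proves (b). ∎

**Comparison with OnlineBMR.** The bound for OnlineBMR needs a number of learners that is logarithmic in $1/\epsilon$ and does not grow with $k$. Neither feature extends to PairWLC. For $k\ge\frac1\epsilon\ln\frac1\epsilon$, the optimal number is

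$$\Theta\Big(\frac k\epsilon\Big(\frac1{\gamma^2}+\ln\frac1\epsilon\Big)\Big).$$

The first summand is the rate of noisy sorting. The second is needed even for learners that never err on a split pair. Our upper bound shows that these two costs add rather than multiply. At the other extreme, $\epsilon\le k^{-2}$, formula (1) becomes $\Theta(k^2\gamma^{-2}\ln\frac1\epsilon)$, so boosting every pair separately is optimal there. These results are consistent with the guarantee for OnlineBMR, because PairWLC does not imply its weak learning condition on $k$ labels.

## 4. CONCLUSION

We determined how far online MLR boosting extends to learners that compare two labels. Weighted votes cannot boost them at all. Other aggregation rules can, and the optimal numbers of learners and examples are $\Theta(N^*)$ and $\Theta(\frac{kS}{\epsilon\gamma})$ under the assumptions on $S$ in Theorem 10. A single booster attains both.

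Two questions remain. Our algorithms sample from distributions over all rankings, and we do not know whether $O(N^*)$ learners suffice in polynomial time. They also take $\gamma$ as an input, and it would be useful to adapt to edges that differ from pair to pair.

## Appendix A. EXISTENCE OF COMPARISON GRAPHS

We use Proposition 1.1 of Chatterjee (2007). Let $c_{ij}\in[0,1]$ be a square array, let $\sigma$ be a uniform permutation, and put $X=\sum_ic_{i\sigma(i)}$. Then for all $x\ge0$,

$$\mathbb P(|X-\mathbb EX|\ge x)\le2\exp\Big(-\frac{x^2}{4\mathbb EX+2x}\Big).$$

In particular, $\mathbb P(X\le\frac12\mathbb EX)\le2e^{-\mathbb EX/20}$.

*Proof of Lemma 6.* Give each label $d$ outgoing and $d$ incoming slots, and match the outgoing slots to the incoming slots uniformly at random. Forgetting the directions gives a $2d$-regular multigraph. We show that each of (3) and (4) fails with probability less than $\frac13$.

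*Property (3).* Let $F\subset A\times B$ be a staircase, and put $w=|A|+|B|$. Order $B$ so that every row is an initial segment, and cut this order into consecutive blocks of size $s$. Let $F^\circ$ keep only the complete blocks of each row. Then $|F|\le|F^\circ|+sw$. If $|F^\circ|\le sw$, property (3) is immediate. It therefore suffices to show that $a(F^\circ)\ge\frac12|F^\circ|$ whenever $|F^\circ|>sw$.

In this case $w>s$, because $|F^\circ|\le w^2$. The set $F^\circ$ is determined by $A$, $B$, the block of each label in $B$, and the number of blocks in each row. So for a given $w$, the number of possibilities is at most

$$\binom{2k}w\Big(\frac{2k}s\Big)^w\le\Big(\frac{ek}s\Big)^{3w}.$$

For each of them, $X=\frac dk\,a(F^\circ)$ is a permutation sum of the above form. An arc from $u$ to $v$ contributes $\frac12[\mathbb 1((u,v)\in F^\circ)+\mathbb 1((v,u)\in F^\circ)]$. The mean is $\frac dk|F^\circ|\ge100w\ln\frac{ek}s$. The total failure probability is thus at most

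$$\sum_{w\ge1}2\Big(\frac{ek}s\Big)^{3w-5w}\le2\sum_{w\ge1}e^{-2w}<\frac13.$$

*Property (4).* This is a discrepancy estimate of the kind used by Friedman et al. (1989). Fix nonempty sets with $|A|\le|B|=b$. Define

$$x_\tau:=\max\Big\{\frac{e^2d|A|\tau}k,\;4b\ln\frac{ek}\tau\Big\},$$

and choose $\tau\in[b,k]$ to minimize $x_\tau$. Let $X$ count the arcs from $A$ to $B$. Any $j$ specified outgoing slots are all matched into $B$ with probability at most $(b/k)^j$. A union bound over sets of $\lceil x_\tau\rceil$ slots gives

$$\mathbb P(X\ge x_\tau)\le\Big(\frac{ed|A|b}{kx_\tau}\Big)^{x_\tau}\le\exp\Big(-4b\ln\frac{ek}\tau\,\ln\frac{e\tau}b\Big)\le\Big(\frac{ek}b\Big)^{-4b}.$$

The last step uses $(1+x)(1+y)\ge1+x+y$ for $x,y\ge0$. The same bound holds for the number $X'$ of arcs from $B$ to $A$.

There are at most $(ek/b)^{2b}$ choices of $(A,B)$ for each $b$. The total failure probability is again at most $2\sum_{b\ge1}e^{-2b}<\frac13$. Outside this event, $a(A\times B)=\frac k{2d}(X+X')\le\frac kd\min_\tau x_\tau$, which implies (4). ∎

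## Appendix B. COMPLETE PROOF OF LEMMA 7

*Proof.* Recall that $|Y|=m\le k/2$ and $s\le k/128$. Put $Q:=a(\Delta)+sm$, and call the pairs of $F(\rho')$ *errors*. Every error $(l,r)$ has $p_r\le p_l$. We show that there are at most $k|D|+O(Q)$ errors.

**Step 1: ambiguous labels.** Let $D_0$ be the set of relevant ambiguous labels whose coin shows down. They take part in at most $k|D_0|$ errors. We claim that $k|D_0|\le k|D|+O(sm)$. If $m\le\gamma k/64$, then $D_0\subset D$, so suppose $m>\gamma k/64$.

Let $U$ consist of the labels in the first $2s$ and last $2s$ positions of $\pi$. An ambiguous label $u$ has $a(\{u\}\times U)\ge k-b_u-b'_u>k/2$. For any set $X$ of at most $4s$ ambiguous labels, (4) with $\tau=k/32$ gives

$$\frac k2|X|\le\frac k4|X|+\frac{16ks}d\ln(32e).$$

Thus $|X|\le300s/d<4s$. It follows that there are at most $300s/d$ ambiguous labels in total. Since $d\ge1/\gamma$, we get $k|D_0|\le300s\gamma k=O(sm)$.

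**Step 2: few labels move near the top.** We claim that for every $\tau\ge0$,

$$|\{u:b_u\le\tau\}|\le4\tau.\tag{9}$$

The set is empty if $\tau<2s$. Otherwise, let $Z$ be its part outside the first $2s$ positions. Then $a(Z\times Z)\le2\sum_{u\in Z}(b_u-2s)$, and (3) gives

$$|Z|^2\le4|Z|(\tau-2s)+4s|Z|.$$

So $|Z|\le4\tau-4s$, which proves (9).

Every label has $p_u\ge\min\{\pi(u),16b_u\}$. By (9), at most $2\tau$ labels have $p_u\le\tau$. A relevant label $l\notin D_0$ also has $p_l\le16b_l$. This is immediate if its direction is up. If its direction is down, it is not ambiguous, so $b_l\ge k/4$ while $p_l\le k$. We conclude that

$$\text{each }l\in Y\setminus D_0\text{ takes part in at most }32b_l\text{ errors}.\tag{10}$$

**Step 3: relevant labels with large $b_l$.** Let $R$ be the $s$ highest irrelevant labels in $\pi$. Since $\varphi\le s$, we have $F(\pi)\setminus\Delta\subset Y\times R$. If $m\le s$, then $R$ lies in the first $2s$ positions, so irrelevant labels contribute at most $a(\Delta)$ to $\sum_{l\in Y}b_l$. If $m>s$, they contribute at most

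$$a(F(\pi))\le a(\Delta)+a(R\times Y)\le a(\Delta)+17sm=O(Q),\tag{11}$$

where we used (5).

Let $A=\{l\in Y:b_l\ge16m\}$. In either case, (5) gives

$$\sum_{l\in A}b_l\le O(Q)+a(A\times Y)\le O(Q)+8m|A|\le O(Q)+\frac12\sum_{l\in A}b_l.$$

By (10), the labels in $A\setminus D_0$ take part in $O(Q)$ errors.

Each label in $Y_1:=Y\setminus(A\cup D_0)$ takes part in at most $512m$ errors. This finishes the proof if $m\le4s$. Assume from now on that $m>4s$, so that (11) holds.

**Step 4: irrelevant labels with small $b_r$.** Let $B=\{r\notin Y:b_r\le m/8\}$. By (9), $|B|\le m/2$. At least $m/2$ relevant labels lie outside the first $2s$ positions. A pair formed by such a label and some $r\in B$ either belongs to $F(\pi)$ or is counted in $b_r$. Applying (3) to the rectangle of these pairs gives

$$\frac m2|B|\le2\Big(a(F(\pi))+\frac m8|B|\Big)+3sm.$$

Hence $B$ takes part in at most $m|B|=O(Q)$ errors.

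**Step 5: relevant labels that move down.** Let $B'=\{l\in Y_1:p_l>\pi(l)\}$, and suppose it is nonempty. Any $l\in B'$ has direction down and $b'_l<k/16$. It is not ambiguous, because $l\notin D_0$. Therefore $7k/16<b_l<16m$, and so $k=O(m)$.

At least $k/4$ irrelevant labels lie outside the last $2s$ positions. A pair formed by some $l\in B'$ and such a label either belongs to $F(\pi)$ or is counted in $b'_l$. By (3),

$$\frac k4|B'|\le2\Big(a(F(\pi))+\frac k{16}|B'|\Big)+2sk.$$

Hence $B'$ takes part in at most $k|B'|=O(Q)$ errors.

**Step 6: the remaining errors.** The set $F_0=\{(l,r)\in F(\pi):\pi(r)\le2m\}$ is a staircase with $m$ rows and at most $2m$ columns. By (3) and (11), $|F_0|=O(Q)$.

A remaining error $(l,r)$ has $l\in Y_1\setminus B'$ and $r\notin B$. Thus

$$\min\{\pi(r),16b_r\}\le p_r\le p_l\le\pi(l)\qquad\text{and}\qquad16b_r>2m.$$

If $\pi(l)\le2m$, these inequalities force $(l,r)\in F_0$. If $\pi(l)>2m$, then $l$ belongs to at least $m$ pairs of $F_0$, and it takes part in at most $512m$ errors. So at most $512|F_0|=O(Q)$ errors remain, which completes the proof. ∎
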